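\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{An interior point SQP-type method with provably bounded penalty parameters for log-determinant semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth, possibly nonconvex function plus a log-determinant barrier under infinitely many convex constraints. Okuno and Fukushima proved that their interior point sequential quadratic programming (SQP) method accumulates weakly* at Karush-Kuhn-Tucker (KKT) points if its penalty parameters stay bounded, and they left the removal of this hypothesis open. We show that it cannot simply be deleted: their method can converge to an infeasible point even for linear data with a Slater point and a bounded feasible set. We also show that it becomes unnecessary once the penalty update is changed. Our main result concerns an elastic version of the method. Under Slater's condition and boundedness of the feasible set, it has the same convergence property with no hypothesis on the iterates or penalty parameters, for every Monteiro-Zhang scaling. With Lipschitz gradients and primal-dual Hessians, it reaches a KKT residual $\eps$ after $O(\mu^{-1}+\eps^{-2})$ line searches, where the constant is independent of the barrier parameter $\mu\le1$. We also bound the number of finite quadratic programs solved, and prove convergence of the whole primal sequence for definable data.
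\end{abstract}

\section{Introduction}
This paper concerns the log-determinant semi-infinite program (SIPLOG)
\begin{equation}\label{P}
\begin{array}{ll}
\text{Minimize} & \phi(x):=f(x)-\mu\log\det F(x)\\[2pt]
\text{subject to} & g(x,\tau)\le0\ \ (\tau\in T),\quad F(x)\succ O,\quad Gx=h.
\end{array}
\end{equation}
Here $\mu>0$, $f:\R^n\to\R$ is of class $C^1$, and $T$ is a compact metric space. The function $g$ is continuous, and it is convex and of class $C^1$ in $x$. The matrix $F(x)=F_0+\sum_ix_iF_i$ is symmetric of order $m$. After deleting redundant rows, we may take $G$ to have full row rank; the equalities may also be absent. As in \cite{OF}, Slater's condition is a standing assumption: some $\bar x$ satisfies $F(\bar x)\succ O$, $G\bar x=h$ and $g(\bar x,\tau)<0$ for all $\tau\in T$. Setting $\mu=0$ and allowing $F(x)\succeq O$ gives a semi-infinite semi-definite program (SISDP).

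Okuno and Fukushima \cite{OF} extended the primal-dual method of Yamashita, Yabe and Harada \cite{YYH} to \eqref{P}. Their algorithm, recalled in Section~\ref{sec:OF}, inexactly solves semi-infinite quadratic programs with coefficient matrices $B_r$. Their main theorem states that the primal-dual sequence is bounded and that its weak* accumulation points are KKT points, provided that
\begin{itemize}\itemsep0pt
\item[(A1)] the scaling is of HRVW/KSH/M (HKM for short) or Nesterov-Todd (NT) type;
\item[(A2)] the penalty parameters are bounded;
\item[(A3)] the primal iterates are bounded;
\item[(A4)] the initial point satisfies $Gx^0=h$;
\item[(B)] $\eta_1I\preceq B_r\preceq\eta_2I$ for some $\eta_1,\eta_2>0$.
\end{itemize}
They note that (A4) is only a convenience, verify (A3) for affine $g$ and a compact feasible set, and pose the relaxation of (A2) as an open problem. Their path-following method for the SISDP \cite{OF2} uses this algorithm as its inner solver, and its global analysis presupposes that the inner solver succeeds.

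Related results treat the barrier and the infinite index set separately. Bigi and Tomassini \cite{BT} prove asymptotic convergence and exactness for penalty methods with adaptive discretization. De Marchi and Themelis \cite{DT} obtain bounded penalty parameters in a penalty-barrier method for convex problems with finitely many constraints. Complexity bounds for nonconvex conic problems without semi-infinite constraints are given in \cite{AOT,DS} for strictly feasible methods and in \cite{HHL} for a barrier-augmented Lagrangian method. Melcher and Yazdandoost Hamedani \cite{MH} obtain $O(\eps^{-4})$ outer iterations for semi-infinite problems, assuming bounded iterates and a regularity condition. Their constraints are concave in the index and may be nonconvex in $x$, so that setting is not comparable with ours. We know of no earlier result that removes (A2), and of no complexity bound for the nonconvex SIPLOG or SISDP.

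We prove the following.
\begin{enumerate}
\item An elastic version of the method (Algorithm~1) has the convergence property of \cite{OF} without (A1), (A2) and (A4), and under a weaker condition than (B). Condition (A3) holds automatically if the feasible set is bounded or $f$ satisfies a growth condition, for arbitrary convex $g(\cdot,\tau)$ (Theorem~\ref{main}).
\item For a bounded feasible set, Lipschitz gradients and primal-dual matrices $B_r$, it reaches a KKT residual $\eps$ after $O(N)$ line searches and $O(N^2)$ finite quadratic programs (QPs), where $N=\mu^{-1}+\eps^{-2}$. The constants do not depend on $\mu\le1$, so the bound also applies to the SISDP (Theorem~\ref{complexity}). The whole primal sequence converges for definable data, and the convergence is linear for convex $f$ and linearly independent $F_i$ (Theorem~\ref{whole}).
\item For the algorithm of \cite{OF} itself, the theorem is false without (A2), for every choice of the algorithmic parameters (Proposition~\ref{ex1}). It is true without (A2) if the penalty update alone is changed (Theorem~\ref{repair}). When $B_r$ is the Hessian of the Lagrangian, this change is not enough (Proposition~\ref{ex2}), which is why Algorithm~1 also relaxes the subproblem.
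\end{enumerate}

Several devices are borrowed. Elastic subproblems go back to Fletcher \cite{Fl}, the restart after a penalty increase follows Lu and Zhang \cite{LZ}, and the dual safeguard is a matrix analogue of the one in \cite{WB2}. Exchange steps are counted like the null steps of a bundle method \cite{Ki}. The main new estimate is Proposition~\ref{bound}, which bounds the penalty parameter without any prior control on the distance of the iterates from the boundary of the cone. W\"achter and Biegler \cite{WB1} discovered that line search interior point methods can jam on a problem with a nonlinear equality constraint. Our examples are convex with linear data, and their symmetric zigzag resembles Mascarenhas' example for affine scaling \cite{Ma}.

Section~\ref{sec:KKT} fixes the optimality conditions. Section~\ref{sec:alg} presents and analyzes Algorithm~1. Section~\ref{sec:OF} treats the original algorithm, and Section~\ref{sec:concl} lists what remains open.

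\subsection*{Notations}
For symmetric matrices we write $X\bullet Y=\Tr(XY)$ and $X\circ Y=(XY+YX)/2$. The norm $\|\cdot\|$ is Euclidean for vectors, spectral for matrices and total variation for measures, and $\|\cdot\|_F$ is the Frobenius norm. Put $\F u=\sum_iu_iF_i$, $\F^*V=(F_i\bullet V)_{i=1}^n$ and $D=\{x\mid F(x)\succ O\}$. Thus $\nabla\phi(x)=\nabla f(x)-\mu\F^*F(x)^{-1}$ on $D$; we set $\phi=+\infty$ outside $D$. The Hessian $H(x)$ of $-\log\det F$ defines the seminorm
\[
\|u\|_x:=(u^\top H(x)u)^{1/2}=\|F(x)^{-1/2}(\F u)F(x)^{-1/2}\|_F .
\]
Gradients are always taken in $x$. The map $\nabla g$ is jointly continuous by \cite[Theorem~25.7]{Ro}. Infeasibility is measured by the convex function
\[
\theta(x):=\max\Bigl\{0,\ \max_{\tau\in T}g(x,\tau),\ \|Gx-h\|_\infty\Bigr\}.
\]
The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change from line to line.

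\section{KKT conditions and a multiplier estimate}\label{sec:KKT}
A \emph{multiplier} is a pair $\lambda=(y,z)$, where $y$ is a finite nonnegative Borel measure on $T$ and $z$ is a vector. Put
\[
|\lambda|:=\|y\|+\|z\|_1,\qquad \ell(x,\lambda):=\int_Tg(x,\tau)\,dy(\tau)+z^\top(Gx-h).
\]
Then $\ell$ is convex in $x$ and $\ell(x,\lambda)\le|\lambda|\theta(x)$. For $w=(x,\lambda,V)$, define
\[
R_\mu(w):=\|\nabla f(x)+\nabla\ell(x,\lambda)-\F^*V\|+\|F(x)\circ V-\mu I\|_F+\theta(x)+\Bigl|\int_Tg(x,\tau)\,dy(\tau)\Bigr| .
\]
Up to the choice of norms, this is the residual of \cite{OF,OF2}. We call $w$ a KKT point of \eqref{P} if $F(x)\succ O$, $V\succ O$ and $R_\mu(w)=0$. The KKT conditions of the SISDP are $F(x)\succeq O$, $V\succeq O$ and $R_0(w)=0$.

\begin{Lem}\label{slater}
There are $\varsigma>0$ and a finite set $S\subset\{x\mid F(x)\succeq\varsigma I\}$, both independent of $\mu$, with the following property. If $x\in D$ and $\nabla\phi(x)+v+\nabla\ell(x,\lambda)=0$, then some $\hat x\in S$ satisfies
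\begin{equation}\label{key}
\varsigma|\lambda|+\mu F(x)^{-1}\bullet F(\hat x)\le m\mu-\ell(x,\lambda)+(\nabla f(x)+v)^\top(\hat x-x).
\end{equation}
\end{Lem}
\begin{proof}
Let $S$ consist of the points $\bar x-\varsigma G^\top(GG^\top)^{-1}e$, where $e$ has entries $\pm1$; without equalities let $S=\{\bar x\}$. For small $\varsigma$, these points satisfy $F\succeq\varsigma I$ and $g\le-\varsigma$ on $T$. Choose $e$ with $z^\top e=\|z\|_1$. The corresponding point satisfies
\[
-\varsigma|\lambda|\ge\ell(\hat x,\lambda)\ge\ell(x,\lambda)-(\nabla\phi(x)+v)^\top(\hat x-x).
\]
Now use $F(x)^{-1}\bullet\F(\hat x-x)=F(x)^{-1}\bullet F(\hat x)-m$.
\end{proof}

\section{Elastic interior point SQP-type algorithm}\label{sec:alg}
We use the merit function $\Phi_\rho:=\phi+\rho\theta$. Each iteration solves one finite QP, and then it raises $\rho$, adds an index, or moves $x$. As in the analysis of \cite{OF}, we assume that maxima over $T$ can be computed. Iteration indices are omitted when no confusion can arise.

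\subsection{Search direction and multipliers}
Given $x\in D$, $B\succ O$, $\rho\ge1$ and a finite set $T'\subset T$, we solve
\begin{equation}\label{QP}
\begin{array}{ll}
\displaystyle\mathop{\rm Minimize}_{d,\,t} & \nabla\phi(x)^\top d+\frac12d^\top Bd+\rho t\\[4pt]
\text{subject to} & g(x,\tau)+\nabla g(x,\tau)^\top d\le t\ \ (\tau\in T'),\quad \|G(x+d)-h\|_\infty\le t,\quad t\ge0 .
\end{array}
\end{equation}
Let $\Lambda(T',\rho)=\{\lambda\mid\supp y\subset T',\ |\lambda|\le\rho\}$. For fixed $d$, the least feasible value of $\rho t$ is the maximum of $\ell(x,\lambda)+\nabla\ell(x,\lambda)^\top d$ over $\Lambda(T',\rho)$. By duality, the multipliers of \eqref{QP} are the minimizers over this set of
\begin{equation}\label{dual}
\mathcal D(\lambda):=\tfrac12\|B^{-1/2}(\nabla\phi(x)+\nabla\ell(x,\lambda))\|^2+\rho\theta(x)-\ell(x,\lambda).
\end{equation}
The solution $(d,t)$ and any multiplier $\lambda$ of \eqref{QP} satisfy
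\begin{equation}\label{opt}
\nabla\phi(x)+Bd+\nabla\ell(x,\lambda)=0,\qquad \ell(x,\lambda)+\nabla\ell(x,\lambda)^\top d=\rho t .
\end{equation}
We measure stationarity and discretization error by
\[
\delta:=\mathcal D(\lambda),\qquad \gamma:=\rho\max\Bigl\{0,\ \max_{\tau\in T}\bigl(g(x,\tau)+\nabla g(x,\tau)^\top d-t\bigr)\Bigr\}.
\]
Since $\delta=\frac12d^\top Bd+\rho\theta(x)-\ell(x,\lambda)$, we have
\begin{equation}\label{delta}
d^\top Bd\le2\delta,\qquad 0\le\rho\theta(x)-\ell(x,\lambda)\le\delta .
\end{equation}
Moreover,
\begin{equation}\label{half}
|\lambda|\le\rho/2\quad\Longrightarrow\quad t=0,\quad \theta(x)\le2\delta,\quad \Bigl|\int_Tg(x,\tau)\,dy(\tau)\Bigr|\le2\delta .
\end{equation}
Indeed, \eqref{opt} gives $\rho t\le|\lambda|t$, while \eqref{delta} gives $\rho\theta(x)/2\le\delta$. Hence both $|\ell(x,\lambda)|$ and $|z^\top(Gx-h)|$ are at most $\delta$. When $t=0$, the vector $d$ is an inexact SQP direction of the kind used in \cite{OF}.

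Let $X=F(x)$, let $V\succ O$, and let $P$ be nonsingular. The scaled Newton equation for $X\circ V=\mu I$ defines the Monteiro-Zhang direction $\Delta V$. It can be written as
\begin{equation}\label{MZ}
V^+:=V+\Delta V=\mu X^{-1}-U_P(d),
\end{equation}
where $U_P(d)$ is the unique symmetric solution $U$ of
\[
(PXP^\top)\circ(P^{-\top}UP^{-1})=(P(\F d)P^\top)\circ(P^{-\top}VP^{-1}).
\]
For a fixed $\kappa\ge1$, we keep $V$ in the set $\N(x):=\{V\mid\kappa^{-1}\mu X^{-1}\preceq V\preceq\kappa\mu X^{-1}\}$. Below we write $E=X^{-1/2}(\F d)X^{-1/2}$ and $Z=X^{1/2}VX^{1/2}$. The next estimate is uniform in $P$, like those of Monteiro \cite{Mo}.

\begin{Lem}\label{mz}
If $V\in\N(x)$, then $\|X^{1/2}U_P(d)X^{1/2}\|_F\le\sqrt2\,\kappa\mu\|d\|_x$ for every nonsingular $P$.
\end{Lem}
\begin{proof}
Put $\hat U=X^{1/2}U_P(d)X^{1/2}$ and $Q=PX^{1/2}$. The defining equation says that $Q(\hat U-EZ)Q^{-1}$ is skew-symmetric. Hence so is $Q^\top Q(\hat U-EZ)$. In an orthonormal eigenbasis of $Q^\top Q$, with eigenvalues $q_i>0$, this reads
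\[
\hat U_{ij}=\frac{q_i(EZ)_{ij}+q_j(EZ)_{ji}}{q_i+q_j}.
\]
Therefore $\|\hat U\|_F^2\le2\|EZ\|_F^2\le2\kappa^2\mu^2\|E\|_F^2$.
\end{proof}

\subsection{Step size and penalty update}
Far from stationarity, the multipliers of the unrelaxed subproblem can be arbitrarily large. We therefore let the multipliers influence $\rho$ only when $\delta$ is small. Put $\theta_0=\theta(x^0)$ and $\Omega=\{x\in D\mid\theta(x)\le\theta_0+2\}$.

\begin{center}\underline{Algorithm 1}\end{center}
\begin{description}
\item[Step 0 (Initialization):] Take $x^0\in D$, $\kappa\ge1$, $V_0\in\N(x^0)$, $\rho_0\ge1$, $\alpha\in(0,\frac14]$, $\beta\in(0,1)$ and a finite set $T_0\subset T$. Let $r=0$.
\item[Step 1 (Matrices):] If iteration $r-1$ was an exchange iteration, keep $P_r=P_{r-1}$ and $B_r=B_{r-1}$. In all other cases select a nonsingular $P_r$ and $B_r\succ O$.
\item[Step 2 (QP):] Solve \eqref{QP} with data $(x^r,B_r,\rho_r,T_r)$ to obtain $d^r,t_r,\lambda^r=(y^r,z^r),\delta_r,\gamma_r$. Compute $V_r^+$ from \eqref{MZ} and record $w^r:=(x^r,\lambda^r,V_r^+)$.
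\item[Step 3 (Update of $x$ and $\rho$):] Perform the first case that applies.
\begin{description}
\item[\it Penalty iteration.] Suppose that $\theta(x^r)>\theta_0+1$, or that both $\delta_r\le\mu/\rho_r$ and $|\lambda^r|>\rho_r/2$. Set $\rho_{r+1}=2\rho_r$, and let $x^{r+1}$ minimize $\Phi_{\rho_{r+1}}$ over $\{x^r,x^0\}$.
\item[\it Exchange iteration.] Suppose that $\gamma_r>\delta_r/2$. Keep $x^{r+1}=x^r$ and $\rho_{r+1}=\rho_r$, and let $\tau_r$ maximize $g(x^r,\tau)+\nabla g(x^r,\tau)^\top d^r$ over $T$.
\item[\it Descent iteration.] Set $\rho_{r+1}=\rho_r$ and $x^{r+1}=x^r+s_rd^r$, where $s_r$ is the largest $s\in\{1,\beta,\beta^2,\dots\}$ with
\[
x^r+sd^r\in\Omega,\qquad\Phi_{\rho_r}(x^r+sd^r)\le\Phi_{\rho_r}(x^r)-\alpha s\delta_r .
\]
\end{description}
\item[Step 4 (Update of $T$ and $V$):] Take a finite set $T_{r+1}\supset\supp y^r$. After an exchange iteration, require $\tau_r\in T_{r+1}$ and keep $V_{r+1}=V_r$. After any other iteration, set $V_{r+1}=V_r^+$ if this matrix lies in $\N(x^{r+1})$, and $V_{r+1}=\mu F(x^{r+1})^{-1}$ if it does not. Increase $r$ by one and go back to Step~1.
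\end{description}
In practice one stops when $V_r^+\succ O$ and $R_\mu(w^r)$ is small. By Carath\'eodory's theorem one can arrange $|\supp y^r|\le n+1$, so index sets with at most $n+2$ elements suffice.

\subsection{Admissible coefficient matrices $B_r$}
\begin{description}
\item[Assumption 1:] There are $\eta_1,\eta_2>0$ with $\eta_1I\preceq B_r\preceq\eta_2(\rho_rI+\mu H(x^r))$ for all $r$.
\end{description}
This is weaker than (B), and the user can enforce it in Step~1. For example, let
\begin{equation}\label{M}
\eta_1I\preceq M_r\preceq\eta_2\rho_rI,\qquad\eta_2\ge\kappa .
\end{equation}
For twice differentiable data, one may take $M_r=\nabla^2f(x^r)+\int_T\nabla^2g(x^r,\tau)\,dy^{r-1}(\tau)$ with its eigenvalues clipped to this range. Then $B_r=M_r+\mu H(x^r)$ satisfies Assumption~1.

So does the primal-dual matrix recommended in \cite{OF}, namely
\begin{equation}\label{PD}
B_r=M_r+H_{P_r},\qquad H_Pd:=\F^*U_P(d),\qquad P_r\text{ of HKM or NT type}.
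\end{equation}
The HKM scaling is $P=X^{-1/2}$, and the NT scaling is $P=(X^{-1/2}Z^{1/2}X^{-1/2})^{1/2}$. They give $X^{1/2}U_P(d)X^{1/2}=E\circ Z$ and $Z^{1/2}EZ^{1/2}$, respectively. Thus $H_P$ is symmetric, and $d^\top H_Pd$ equals $\Tr(EZE)$ or $\Tr(Z^{1/2}EZ^{1/2}E)$. For $V\in\N(x)$ we obtain
\begin{equation}\label{equiv}
\kappa^{-1}\mu H(x)\preceq H_P\preceq\kappa\mu H(x).
\end{equation}

\subsection{Global convergence of Algorithm 1}
Assumption~1 is in force for the rest of this section. We first quantify the progress of descent and exchange iterations.

\begin{Lem}\label{descent}
At a descent iteration, let $s\in[0,1]$ and $x+sd\in D$. Then
\[
\Phi_\rho(x+sd)\le\Phi_\rho(x)-s\delta/2+\omega(s),
\]
where
\[
\omega(s):=\phi(x+sd)-\phi(x)-s\nabla\phi(x)^\top d+\rho\max_{\tau\in T}\bigl(g(x+sd,\tau)-g(x,\tau)-s\nabla g(x,\tau)^\top d\bigr).
\]
In particular, $s$ passes the line search test if $x+sd\in\Omega$ and $\omega(s)\le s\delta/4$, and the line search terminates.
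\end{Lem}
\begin{proof}
The linearized constraint violations at $x+sd$ are at most $(1-s)\theta(x)+s(t+\gamma/\rho)$. The maximum in $\omega(s)$ is nonnegative by convexity. By \eqref{opt},
\[
\nabla\phi(x)^\top d+\rho t-\rho\theta(x)=-d^\top Bd+\ell(x,\lambda)-\rho\theta(x)\le-\delta .
\]
The inequality now follows from $\gamma\le\delta/2$. If $\delta>0$, all small $s$ pass, because $\omega(s)=o(s)$ and $\theta(x)\le\theta_0+1$. If $\delta=0$, then $d=0$ and $s=1$ passes.
\end{proof}

\begin{Lem}\label{exchange}
Suppose that $r,\dots,r+j-1$ are exchange iterations, where $j\ge1$. Let $A>0$ bound the norms of all $\nabla g(x^r,\tau)$ and of the rows of $G$, and put $K=\max\{\delta_r,4\rho_r^2A^2/\eta_1\}$. Then $\delta_{r+j}\le\min\{\delta_r,8K/j\}$.
\end{Lem}
\begin{proof}
The function $\mathcal D$ is the same at iterations $r,\dots,r+j$. For $r\le i<r+j$, let $\hat\lambda$ have mass $\rho$ at $\tau_i$ and $\hat z=0$. Both $\lambda^i$ and $\hat\lambda$ lie in $\Lambda(T_{i+1},\rho)$. By \eqref{opt}, the quadratic function $u\mapsto\mathcal D((1-u)\lambda^i+u\hat\lambda)$ has slope $-\gamma_i$ at $0$. Its second derivative is at most $(2\rho A)^2/\eta_1\le K$. Hence
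\[
\delta_{i+1}\le\delta_i-u\delta_i/2+Ku^2/2\qquad(0\le u\le1).
\]
So $\delta_i$ is nonincreasing, and $u=\delta_i/(2K)$ gives $\delta_{i+1}\le\delta_i-\delta_i^2/(8K)$. If $\delta_{i+1}>0$, this implies $1/\delta_{i+1}\ge1/\delta_i+1/(8K)$. Summing over $i$ proves the claim.
\end{proof}

Some condition is needed to keep the iterates from escaping to infinity, since \eqref{P} need not have a KKT point.
\begin{description}
\item[Assumption 2:] At least one of the following holds:
\begin{itemize}\itemsep0pt
\item[(a)] the feasible set of \eqref{P} is bounded;
\item[(b)] for each $u\in\R^n$, $\nabla f(x)^\top(x-u)/\|x\|\to\infty$ as $\|x\|\to\infty$;
\item[(c)] the sequence $\{x^r\}$ is bounded.
\end{itemize}
\end{description}
Conditions (a) and (b) involve only the data. They cover the linear and the nonconvex test problems of \cite{OF}, respectively.

\begin{Prop}\label{bound}
Under Assumptions 1 and 2, the numbers
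\begin{align*}
\Delta_0&:=\phi(x^0)-\inf_r\phi(x^r),\\
C_0&:=3m\mu+\sup_r\max_{\hat x\in S}\bigl\{\nabla f(x^r)^\top(\hat x-x^r)+\sqrt{2\eta_2\mu}\,\|\hat x-x^r\|\bigr\}
\end{align*}
are finite, and the following statements hold.
\begin{enumerate}
\item If $\delta_r\le\mu/\max\{\rho_r,8\eta_2\}$, then $|\lambda^r|+\frac\mu2\Tr F(x^r)^{-1}\le C_0/\varsigma$.
\item $\rho_r\le\bar\rho:=\max\{\rho_0,\,2\Delta_0,\,16\eta_2,\,4C_0/\varsigma\}$ for all $r$.
\item All $x^r$ lie in a compact convex subset of $D$.
\end{enumerate}
In case (a), $\Omega$ is bounded, and $\Delta_0,C_0,\bar\rho$ have upper bounds independent of $\mu\in(0,1]$.
\end{Prop}
\begin{proof}
By induction on $r$,
\begin{equation}\label{inv}
x^r\in\Omega,\qquad\Phi_{\rho_r}(x^r)\le\Phi_{\rho_r}(x^0).
\end{equation}
In case (a), consider the finite convex function $\max\{\theta(x),-\lambda_{\min}(F(x))\}$. By Slater's condition, its zero level set is the closure of the feasible set, which is nonempty and bounded. Hence all its level sets are bounded, and so is $\Omega$. Both $f$ and $\nabla f$ are bounded on bounded sets, and $\log\det F$ is bounded above on bounded subsets of $D$. This proves the finiteness of $\Delta_0$ and $C_0$ in cases (a) and (c), and the final assertion. In case (b), $C_0$ is finite because $S$ is finite. Taking $u=0$ and integrating along rays gives $f(x)/\|x\|\to\infty$. Since $\log\det F$ grows at most logarithmically, $\phi$ is then bounded below and has bounded level sets.

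1. Apply Lemma~\ref{slater} with $v=Bd$. Put $u=\hat x-x$ and $a=X^{-1}\bullet F(\hat x)$. The Frobenius norm of a positive definite matrix is at most its trace, so
\[
\|u\|_x=\|X^{-1/2}F(\hat x)X^{-1/2}-I\|_F\le a+\sqrt m .
\]
The Cauchy-Schwarz inequality, \eqref{delta} and Assumption~1 give
\[
d^\top Bu\le\sqrt{2\eta_2\delta}\,\bigl(\sqrt\rho\,\|u\|+\sqrt\mu\,\|u\|_x\bigr)\le\sqrt{2\eta_2\mu}\,\|u\|+\tfrac\mu2(a+\sqrt m).
\]
Also $-\ell(x,\lambda)\le\delta\le\mu$. Substitution in \eqref{key} yields $\varsigma|\lambda|+\mu a/2\le C_0$. Finally, $a\ge\varsigma\Tr X^{-1}$.

2. Let $r$ be a penalty iteration. If $\theta(x^r)>\theta_0+1$, then \eqref{inv} gives $\rho_r<\rho_r(\theta(x^r)-\theta_0)\le\Delta_0$. Otherwise $\delta_r\le\mu/\rho_r$ and $\rho_r<2|\lambda^r|$. Then either $\rho_r<8\eta_2$, or item~1 applies and $\rho_r<2C_0/\varsigma$. In every case $2\rho_r\le\bar\rho$.

3. By \eqref{inv}, $\phi(x^r)\le\phi(x^0)+\bar\rho\theta_0$. Hence $\{x^r\}$ is bounded in case (b) as well, and $\det F(x^r)$ is bounded away from zero. The closure of $\{x^r\}$ is thus a compact subset of $D$, and so is its convex hull.
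\end{proof}

\begin{Prop}\label{zero}
Under Assumptions 1 and 2, $\delta_r\to0$.
\end{Prop}
\begin{proof}
By Proposition~\ref{bound}, we may discard finitely many iterations so that no penalty iteration remains. Then $\rho_r=\rho$ is constant, and $\Phi_\rho(x^r)$ is nonincreasing and bounded below. The sequences $\{B_r\}$ and $\{\lambda^r\}$ are bounded. So are $\{\delta_r\}$ and $\{d^r\}$, because $\delta\le\mathcal D(0)$. If there are only finitely many descent iterations, Lemma~\ref{exchange} proves the claim. Suppose that there are infinitely many.

Since $\theta(x^r)\le\theta_0+1$, there is $\hat s>0$ such that all points $x^r+sd^r$ with $0\le s\le\hat s$ lie in one compact subset of $\Omega$. By uniform continuity of the gradients, $\omega(s)/s\to0$ as $s\downarrow0$, uniformly in $r$. For each $\eps>0$, Lemma~\ref{descent} therefore bounds $s_r$ away from zero on the descent iterations with $\delta_r\ge\eps$. The sum of $s_r\delta_r$ over the descent iterations is finite, so $\delta_r\to0$ along them.

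After a descent iteration $r$, we have $\lambda^r\in\Lambda(T_{r+1},\rho)$. Hence
\[
\delta_{r+1}\le\tfrac1{2\eta_1}\|\nabla\phi(x^{r+1})+\nabla\ell(x^{r+1},\lambda^r)\|^2+\rho\theta(x^{r+1})-\ell(x^{r+1},\lambda^r).
\]
With $x^r$ in place of $x^{r+1}$, the right-hand side is at most $C\delta_r$ by \eqref{opt} and \eqref{delta}. Since $\|x^{r+1}-x^r\|\le C\sqrt{\delta_r}$, uniform continuity gives $\delta_{r+1}\to0$ along the descent iterations. Exchange iterations do not increase $\delta_r$, so the whole sequence tends to zero.
\end{proof}

\begin{Thm}\label{main}
Let Assumptions 1 and 2 hold, and let $x^0\in D$ and the scaling matrices $P_r$ be arbitrary. Then $\rho_r$ is eventually constant, $\{w^r\}$ is bounded, and $R_\mu(w^r)\to0$. For all large $r$ we have $t_r=0$ and $V_r^+\succ O$. Every weak* accumulation point of $\{w^r\}$ is a KKT point of \eqref{P}.
\end{Thm}
\begin{proof}
The first claim follows from Proposition~\ref{bound}. For large $r$ we have $\delta_r\le\mu/\rho_r$ and no penalty iteration occurs. Hence $|\lambda^r|\le\rho_r/2$ and \eqref{half} applies. Since $d^r\to0$ and the $x^r$ lie in a compact subset of $D$, Lemma~\ref{mz} gives $V_r^+-\mu F(x^r)^{-1}=-U_{P_r}(d^r)\to O$. Furthermore,
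\begin{equation}\label{stat}
\nabla f(x^r)+\nabla\ell(x^r,\lambda^r)-\F^*V_r^+=\F^*U_{P_r}(d^r)-B_rd^r,
\end{equation}
and the right-hand side tends to zero. This proves every claim but the last. The function $R_\mu$ is continuous on bounded sets when $y$ carries the weak* topology, because $g$ and $\nabla g$ are uniformly continuous on compact sets. An accumulation point thus satisfies $R_\mu=0$, $x\in D$, $y\ge0$ and $V=\mu F(x)^{-1}\succ O$.
\end{proof}

\subsection{Iteration complexity of Algorithm 1}
\begin{description}
\item[Assumption 3:] On bounded sets, $\nabla f$ and $\nabla g(\cdot,\tau)$ are Lipschitz continuous, uniformly in $\tau$.
\end{description}

\begin{Thm}\label{complexity}
Let the feasible set be bounded, let Assumption 3 hold, and choose $B_r$ by \eqref{M} and \eqref{PD}. There is a constant $C$, depending only on $f,g,T,F,G,h,x^0$ and $\alpha,\beta,\kappa,\rho_0,\eta_1,\eta_2$, such that the following holds for all $\mu,\eps\in(0,1]$. With $N=\mu^{-1}+\eps^{-2}$, Algorithm~1 produces $w^r$ with
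\[
F(x^r)\succ O,\qquad V_r^+\succ O,\qquad R_\mu(w^r)\le\eps
\]
after at most $C$ penalty iterations, $CN$ descent iterations and $CN^2$ exchange iterations. Each line search tests at most $C(1+\log\mu^{-1})$ points.

Suppose in addition that $T\subset\R$, that $g$ and $\nabla g$ are Lipschitz in $\tau$ uniformly for bounded $x$, and that no index is ever dropped. Then at most $CN$ QPs are solved in total.
\end{Thm}
\begin{proof}
All constants in this proof are independent of $\mu$ and $\eps$. By Proposition~\ref{bound}, $\Omega$ is bounded, $\rho_r\le C$, and there are at most $C$ penalty iterations. By \eqref{equiv}, $u^\top Bu\ge c(\|u\|^2+\mu\|u\|_x^2)$ for all $u$. Thus
\begin{equation}\label{size}
\|d\|^2+\mu\|d\|_x^2\le C\delta .
\end{equation}
Also $|\nabla\phi(x)^\top u|\le C\|u\|+\mu\sqrt m\,\|u\|_x\le C(u^\top Bu)^{1/2}$. It follows that $\delta\le\mathcal D(0)\le C$.

We first bound the residual. Consider an iteration that is not a penalty iteration and has $\delta\le c\mu$, with $c$ small. Then \eqref{half} applies, and item~1 of Proposition~\ref{bound} gives $\|X^{-1}\|\le C/\mu$. By Lemma~\ref{mz} and \eqref{size}, the matrix $\hat U=\mu I-X^{1/2}V^+X^{1/2}$ satisfies $\|\hat U\|_F\le C\sqrt{\mu\delta}<\mu$. Hence $V^+\succ O$ and
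\[
\|X\circ V^+-\mu I\|_F\le\|X^{1/2}\hat UX^{-1/2}\|_F\le C\sqrt\delta .
\]
By \eqref{PD}, the right-hand side of \eqref{stat} equals $-M_rd^r$. Altogether, $R_\mu(w^r)\le C\sqrt{\delta_r}$. It therefore suffices to count the iterations before the first non-penalty iteration with $\delta_r\le\zeta:=c\min\{\mu,\eps^2\}$. All descent and exchange iterations that we count have $\delta_r>\zeta$.

At a descent iteration with $\delta>0$, let $s\le c\min\{1,\sqrt{\mu/\delta}\}$ with $c$ small. By \eqref{size}, $s\|d\|_x\le1/2$, and $s\|d\|$ is so small that $\theta(x+sd)\le\theta(x)+1$. Thus $x+sd\in\Omega$. Apply $-\log(1+v)\le-v+v^2$, valid for $v\ge-1/2$, to the eigenvalues of $sE$. With Assumption~3 this gives
\[
\omega(s)\le s^2(C\|d\|^2+\mu\|d\|_x^2)\le Cs^2\delta\le s\delta/4 .
\]
By Lemma~\ref{descent}, $s_r\ge c\min\{1,\sqrt{\mu/\delta_r}\}$. Since $\delta_r\le C$, we get $s_r\ge c\sqrt\mu$, which bounds the number of trial points. The merit function decreases by at least $c\min\{\delta_r,\sqrt{\mu\delta_r}\}\ge c\zeta$. By \eqref{inv}, its total decrease while $\rho_r$ is constant is at most $\Delta_0+\bar\rho\theta_0\le C$. So there are at most $C/\zeta$ descent iterations.

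In Lemma~\ref{exchange} we have $K\le C$. Each run of consecutive exchange iterations therefore has length at most $C/\zeta$, and there are at most $C/\zeta$ runs. Since $1/\zeta\le CN$, the first part follows.

Under the additional hypotheses, $\tau\mapsto g(x^r,\tau)+\nabla g(x^r,\tau)^\top d^r$ is $C$-Lipschitz. At an exchange iteration, it is at most $t_r$ on $T_r$ and exceeds $t_r+\zeta/(2\bar\rho)$ at $\tau_r$. The added indices are thus $c\zeta$-separated in the bounded set $T\subset\R$, so there are at most $C/\zeta$ of them.
\end{proof}

Note that $R_0\le R_\mu+\sqrt m\,\mu$. With $\mu=\eps$, Algorithm~1 therefore finds a point whose KKT residual for the SISDP is at most $(1+\sqrt m)\eps$ after $O(\eps^{-2})$ evaluations of $\nabla f$. The initial point need only satisfy $F(x^0)\succ O$.

\subsection{Convergence of the whole primal sequence}
We use the Kurdyka-{\L}ojasiewicz inequality in the following form; see \cite{ABRS} and \cite[Lemma~6]{BST}. Let $\Phi$ be proper, lower semicontinuous and definable in an o-minimal structure, and let it take a constant finite value $\Phi_*$ on a compact set $X_*$. Then there are $\eps_0>0$ and a continuous concave function $\chi_0$ on $[0,\eps_0)$, with $\chi_0(0)=0$ and a positive continuous derivative on $(0,\eps_0)$, such that
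\begin{equation}\label{KL}
\chi_0'(\Phi(x)-\Phi_*)\dist(0,\partial\Phi(x))\ge1
\end{equation}
whenever $\dist(x,X_*)<\eps_0$ and $0<\Phi(x)-\Phi_*<\eps_0$. Here $\partial$ is the limiting subdifferential. Bolte and Pauwels \cite{BP} applied this inequality to SQP methods. We apply it at a point near the iterate, in the spirit of \cite{DIL}.

\begin{Thm}\label{whole}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item If $T$ is a subset of a Euclidean space and $T,f,g$ are definable in $\R_{\rm an,exp}$ (for instance, semialgebraic), then $\sum_r\|x^{r+1}-x^r\|<\infty$.
\item If $f$ is convex and $F_1,\dots,F_n$ are linearly independent, then there are $x^*$ and $q\in(0,1)$ with $\|x^r-x^*\|\le Cq^{k(r)}$, where $k(r)$ is the number of descent iterations before iteration $r$.
\end{enumerate}
In both cases $(x^r,V_r^+)$ converges to the $(x,V)$-component of a KKT point.
\end{Thm}
\begin{proof}
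Constants may now depend on $\mu$. Consider only large $r$, and write $\Phi=\Phi_\rho$ for the final $\rho$. Let $\Phi_*=\lim\Phi(x^r)$ and $e_r=\Phi(x^r)-\Phi_*\ge0$. Then $\Phi=\Phi_*$ on the compact set $X_*\subset D$ of accumulation points of $\{x^r\}$. Since $\Phi\ge\phi+\ell(\cdot,\lambda^r)$, convexity of $\ell$ together with \eqref{opt} and \eqref{delta} gives
\begin{equation}\label{lower}
\Phi(x^r+u)\ge\Phi(x^r)-\delta_r-C\sqrt{\delta_r}\,\|u\|+\bigl[\phi(x^r+u)-\phi(x^r)-\nabla\phi(x^r)^\top u\bigr].
\end{equation}

1. The barrier is convex and $\nabla f$ is locally Lipschitz. So there is $C_1>0$ with $\Phi(x^r+u)\ge\Phi(x^r)-2\delta_r-C_1\|u\|^2$ for $\|u\|\le1$. Let $u^r$ minimize $\Phi(x^r+u)+2C_1\|u\|^2$ over this ball. Comparison with $u=0$ gives
\[
C_1\|u^r\|^2\le2\delta_r,\qquad\Phi(x^r)-4\delta_r\le\Phi(x^r+u^r)\le\Phi(x^r).
\]
For large $r$ the minimizer is interior, so $\dist(0,\partial\Phi(x^r+u^r))\le4C_1\|u^r\|\le C_2\sqrt{\delta_r}$.

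Suppose that $e_r>0$. If $e_r\ge8\delta_r$, then $\Phi(x^r+u^r)-\Phi_*\in[e_r/2,e_r]$, and \eqref{KL} gives $C_2\chi_0'(e_r/2)\sqrt{\delta_r}\ge1$. Otherwise $3\sqrt{\delta_r/e_r}\ge1$. In both cases the concave function $\chi(e)=2C_2\chi_0(e/2)+6\sqrt e$ satisfies $\chi'(e_r)\sqrt{\delta_r}\ge1$. At a descent iteration we obtain
\[
\|x^{r+1}-x^r\|\le Cs_r\sqrt{\delta_r}\le Cs_r\delta_r\chi'(e_r)\le\frac C\alpha\bigl(\chi(e_r)-\chi(e_{r+1})\bigr).
\]
At exchange iterations, and whenever $e_r=0$, the iterate does not move. Summation proves item~1.

2. The function $\phi$ is strongly convex on the compact convex set of Proposition~\ref{bound}. For $x^r+u$ in that set, the bracket in \eqref{lower} is at least $c\|u\|^2$. Fix $x^*\in X_*$. Taking $u=x^*-x^r$ gives $e_r\le C\delta_r$. Taking $u=x^j-x^r$ and letting $x^r\to x^*$ along a subsequence gives $c\|x^j-x^*\|^2\le e_j$. For $s\le\hat s$, with $\hat s$ as in Proposition~\ref{zero}, we have $\omega(s)\le Cs^2\|d^r\|^2\le Cs^2\delta_r$. Hence $s_r\ge c$, and every descent iteration reduces $e_r$ by a fixed factor. This proves item~2.

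The last assertion follows from Theorem~\ref{main} and weak* compactness.
\end{proof}

\section{Penalty parameters in the algorithm of Okuno and Fukushima}\label{sec:OF}
We recall the algorithm of \cite{OF} under (A1) and (A4), and refer to it as Algorithm OF. Its parameters include $\alpha,\beta_1,\beta_2,\sigma\in(0,1)$ and $\nu,\bar\gamma_0>0$. At $(x,V)=(x^r,V_r)$, it finds $d$ and a multiplier $\lambda$ with finite support such that
\begin{equation}\label{OFopt}
\begin{gathered}
\nabla\phi(x)+Bd+\nabla\ell(x,\lambda)=0,\qquad Gd=0,\\
g(x,\tau)+\nabla g(x,\tau)^\top d\ \begin{cases}=0&(\tau\in\supp y),\\ \le\bar\gamma_r:=\beta_2^r\bar\gamma_0&(\tau\in T).\end{cases}
\end{gathered}
\end{equation}
It computes $\Delta V$ by \eqref{MZ} and, if necessary, raises the penalty parameter so that $\rho_{r+1}>\max\{\|y\|,\|z\|_\infty\}$. Let $p_1,\dots,p_m$ be the eigenvalues of $F(x)V$, and put
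\[
\psi=\sum_i(p_i-\mu\log p_i),\qquad\pi=\sum_i\frac{(\mu-p_i)^2}{p_i},\qquad\Psi=\phi+\nu\psi .
\]
The derivative of $\psi$ along $(d,\Delta V)$ equals $-\pi$; see the proof of \cite[Lemma~2]{OF}. Let $\bar s$ be the largest $s\le1$ with $F(x+sd)\succeq(1-\sigma)F(x)$ and $V+s\Delta V\succeq(1-\sigma)V$. The step size is the first $s$ among $\bar s,\bar s\beta_1,\bar s\beta_1^2,\dots$ such that, with $\rho=\rho_{r+1}$,
\begin{equation}\label{armijo}
\Psi(x+sd,V+s\Delta V)+\rho\theta(x+sd)\le\Psi(x,V)+\rho\theta(x)-\alpha s(d^\top Bd+\nu\pi)+\rho s\bar\gamma_r .
\end{equation}
By \eqref{OFopt}, $\nabla\phi(x)^\top d+d^\top Bd=\ell(x,\lambda)\le\|y\|\theta(x)$. The penalty update thus guarantees
\begin{equation}\label{rule}
\rho_{r+1}\theta(x^r)\ge\Gamma_r:=\nabla\phi(x^r)^\top d^r+\tfrac{1+\alpha}2(d^r)^\top B_rd^r .
\end{equation}

\subsection{Convergence to infeasible points}
In both examples below, $f=0$, $\mu=1$, and there are no equalities. The constraints $g(\cdot,\tau)\le0$ are the facet inequalities of a polytope, with unit normals. The matrix $F(x)$ is diagonal, and its entries are coordinates of $x$. The subproblems are solved exactly, which \eqref{OFopt} permits. If $V_0$ is diagonal, both scalings keep $V$ diagonal. A step of size $s$ changes the entry $v_i$ paired with $x_i$ to
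\begin{equation}\label{vstep}
v_i^{\rm new}=(1-s-sd_i/x_i)v_i+s/x_i .
\end{equation}

Consider a sequence of steps $s=\bar s$ along which the entries of $F(x)$ and $V$ satisfy
\begin{equation}\label{regime}
x_i\ge cs,\qquad v_i\ge c,\qquad x_iv_i\le C .
\end{equation}
Then $s\pi$ is bounded. The increase of $\Psi$ in one step is bounded too, because every entry retains at least the fraction $1-\sigma$ of its value. Also $\theta(x+sd)\le(1-s)\theta(x)$. Hence \eqref{armijo} holds for $s=\bar s$ as soon as
\begin{equation}\label{accept}
\rho_{r+1}s\,\theta(x)\ge C_*+\alpha s\,d^\top Bd,
\end{equation}
where $C_*$ depends only on $m,\sigma,\nu$ and the constants in \eqref{regime}.

Both examples use the same planar motion. For $0<a<\sigma/(1-\sigma)$, put
\[
q=\sqrt{(1+a)(1-\sigma)}<1,\qquad k_*=(1-\sigma)/q,\qquad b=ak_*/\sigma,
\]
so that $k_*+\sigma b=q$. For even $r$, move $(x_1,x_2)$ to
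\[
(1-s_r)(x_1,x_2)+s_r(b,-1),\qquad s_r=\sigma x_2/(1+x_2).
\]
This multiplies $x_2$ by exactly $1-\sigma$. For odd $r$, do the same with the two coordinates interchanged. Let $k=x_1/x_2$ and $\xi=x_2$, again interchanging the coordinates for odd $r$. One step is the smooth map
\begin{equation}\label{map}
(k,\xi)\mapsto\bigl((1-\sigma)/J,\ J\xi\bigr),\qquad J=k+\sigma\frac{b-k\xi}{1+\xi}.
\end{equation}
It has the fixed point $(k_*,0)$, where its Jacobian is triangular with eigenvalues $-1/(1+a)$ and $q$. So this point is asymptotically stable. Along nearby orbits with $\xi>0$, we have $s_{r+1}/s_r\to q$, and $(x_1,x_2)/s_r\to(k_*,1)/\sigma$ for even $r$.

\begin{Prop}\label{ex1}
For every choice of its parameters, there is a SIPLOG with $n=3$, $m=2$, affine constraints, a Slater point and a bounded feasible set on which Algorithm OF with $B_r=I$ converges to an infeasible point, while $\rho_r\to\infty$. This happens for a nonempty open set of initial points $x^0$ and diagonals of $V_0$. Conditions {\rm(A1), (A3), (A4)} and {\rm(B)} all hold.
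\end{Prop}
\begin{proof}
Take $a$ slightly larger than $\sigma$, with $a<\min\{1,\sigma/(1-\sigma)\}$. Then $k_*<b$. Also $\sigma b=q-k_*<\sigma$, so $b<1$. Choose $0<e<(b-k_*)/(1+k_*)$, and let $\mathcal P$ be the triangle with vertices $(b,-1)$, $(-1,b)$ and $(e,e)$. The origin is interior to $\mathcal P$, and $(1,k_*)$ is interior to the normal cone at $(b,-1)$. Let $F(x)=\diag(x_1,x_2)$, and take the polytope $\mathcal P\times[-1,0]$. The point $(e/2,e/2,-1/2)$ is a Slater point. By symmetry it suffices to examine even iterations.

The point $x+d$ is the projection of $x+(1/x_1,1/x_2,0)$ onto the polytope. For $(k,\xi)$ near $(k_*,0)$ and $x_3>0$, it equals $(b,-1,0)$. The primal restriction on $\bar s$ is then exactly $\bar s\le s_r$.

Append \eqref{vstep} to the map \eqref{map}, interchanging $v_1$ and $v_2$ after each step. The extended map is smooth up to $\xi=0$, because $s/x_2=\sigma/(1+\xi)$ and $s/x_1=\sigma/(k(1+\xi))$. At $(k_*,0)$ its $v$-part is
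\[
(v_1,v_2)\mapsto\bigl((1+\sigma)v_2+\sigma,\ (1-a)v_1+\sigma/k_*\bigr).
\]
The eigenvalues $\pm\sqrt{(1+\sigma)(1-a)}$ lie in $(-1,1)$. Hence the extended map has an asymptotically stable fixed point with
\[
v_2^*=\frac{\sigma(1-a+1/k_*)}{a-\sigma+a\sigma},\qquad v_1^*=(1+\sigma)v_2^*+\sigma .
\]
At this point, a step raises one entry from $v_2^*$ to $v_1^*$ and lowers the other from $v_1^*$ to $v_2^*$. For $a$ close enough to $\sigma$ we have $v_2^*>(1-\sigma)/\sigma$, which is equivalent to $v_2^*>(1-\sigma)v_1^*$. So the dual restriction on $\bar s$ is inactive nearby. All orbits that start close enough to the fixed point, with $\xi>0$, thus satisfy $\bar s=s_r$, $\sum_rs_r\le1/2$, $d_1^2+d_2^2\le5$ and \eqref{regime}. None of the constants involves $x_3$.

It remains to check that the steps are accepted. The second component of the stationarity equation in \eqref{OFopt} shows that the multipliers of the triangle sum to at least $1/x_2+1=\sigma/s_r$. The multiplier of the constraint $x_3\le0$ is $x_3$, and $\theta(x)=x_3$. Hence $\rho_{r+1}>\sigma/s_r+x_3$ and
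\[
\rho_{r+1}s_r\theta(x)\ge\sigma x_3+s_rx_3^2 .
\]
So \eqref{accept} holds whenever $\sigma x_3\ge C_*+5$. Take $x_3^0>2(C_*+5)/\sigma$. By induction every step is accepted, since $x_3^r=x_3^0\prod_{j<r}(1-s_j)\ge x_3^0/2$. Therefore $x^r\to(0,0,x_3^*)$ with $x_3^*>0$, and $\rho_r\to\infty$.
\end{proof}

The next example uses the value of $\sigma$ from the experiments in \cite{OF}, together with the first choice of $B_r$ discussed there.

\begin{Prop}\label{ex2}
Let $\sigma=0.95$, and let $B_r$ be the Hessian of the Lagrangian. There is a SIPLOG with $n=4$, affine constraints, a Slater point and a bounded feasible set with the following property. For any values of the other parameters and any penalty update satisfying \eqref{rule}, Algorithm OF converges from some initial point to a point with $\theta>0$.
\end{Prop}
\begin{proof}
Take $a=1/4$, so that $q=1/4$, $k_*=1/5$ and $b=1/19$. Let $F(x)=\diag(x_1,x_2,x_3I_{32},x_4I_{32})$. Then $B=\diag(x_1^{-2},x_2^{-2},32x_3^{-2},32x_4^{-2})$. Put
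\[
A^r=(\tfrac1{19},-1,-2,-7)\quad(r\text{ even}),\qquad A^r=(-1,\tfrac1{19},-7,-2)\quad(r\text{ odd}).
\]
Let $\mathcal P$ be the convex hull of $A^0$, $A^1$ and the cube $(200,200,1,1)+[-\frac12,\frac12]^4$. The center of the cube is a Slater point. The problem is invariant under the simultaneous interchanges $x_1\leftrightarrow x_2$ and $x_3\leftrightarrow x_4$.

Take $(x_1^r,x_2^r)$ and $s_r$ from an orbit of \eqref{map} with $\xi>0$ that converges to $(k_*,0)$. Define
\[
x_i^r:=-\sum_{j\ge r}\frac{s_jA_i^j}{\prod_{l=r}^j(1-s_l)}>0\qquad(i=3,4).
\]
Then $x^{r+1}=x^r+s_rd^r$ with $d^r=A^r-x^r$. Note that $(2+7q)/(1-q^2)=4$ and $(7+2q)/(1-q^2)=8$. Along even $r$, dominated convergence therefore gives
\[
x^r/s_r\to(\tfrac4{19},\tfrac{20}{19},4,8),\qquad s_r^2\bigl(\nabla\phi(x^r)+B_rd^r\bigr)\to u:=(\tfrac{19}{16},-\tfrac{361}{400},-4,-\tfrac72).
\]
We have $u^\top A^0=33.465$, $u^\top A^1=33.765$, and $u^\top x>44$ on the cube. Thus $A^0$ is the unique minimizer over $\mathcal P$ of every linear function close to $u^\top x$. It follows that $d^r$ solves the subproblem for large even $r$, and by symmetry for large odd $r$. The same numbers show that $0\notin\mathcal P$.

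Along even $r$, the ratios $s_rd_i^r/x_i^r$ tend to $(\frac14,-\frac{19}{20},-\frac12,-\frac78)$, and the second equals $-\sigma$ exactly. Start at $x^{r_0}$ for a large $r_0$, with $V=I$. By \eqref{vstep},
\[
v_i^{\rm new}\ge v_i/2+c,\qquad x_i^{\rm new}v_i^{\rm new}\le x_iv_i+2s_r .
\]
Hence $\bar s=s_r$, and \eqref{regime} holds with constants independent of $r_0$. Finally, $s_r\nabla\phi(x^r)^\top d^r$ is bounded, whereas $s_r(d^r)^\top B_rd^r\ge\sigma^2/s_r\to\infty$. Since $(1+\alpha)/2>\alpha$, condition \eqref{rule} implies \eqref{accept} for all $r\ge r_0$ if $r_0$ is large. The algorithm thus generates $\{x^r\}_{r\ge r_0}$, which tends to $0\notin\mathcal P$.
\end{proof}

\subsection{A penalty update that stays bounded}
Under (B), it is enough to use \eqref{rule} itself as the update. Rules based on model decrease are standard in nonlinear programming \cite{BHN}. Here such a rule remains bounded, however large the multipliers and the barrier gradient may be.

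\begin{Thm}\label{repair}
In Algorithm OF, change only the penalty update: set $\rho_{r+1}=\rho_r$ if $\rho_r\theta(x^r)\ge\Gamma_r$, and $\rho_{r+1}=1+\Gamma_r/\theta(x^r)$ otherwise. Under {\rm(A1), (A3), (A4)} and {\rm(B)}, the algorithm is well defined, $\rho_r$ is eventually constant, the primal-dual sequence is bounded, and all its weak* accumulation points are KKT points.
\end{Thm}
\begin{proof}
Choose $\varsigma_0>0$ with $g(\bar x,\cdot)\le-\varsigma_0$. At $x=x^r$, put $t=\theta(x)/(\theta(x)+\varsigma_0)$ and $u=t(\bar x-x)$. Then $Gu=0$, and convexity gives
\[
g(x,\tau)+\nabla g(x,\tau)^\top u\le(1-t)\theta(x)-t\varsigma_0=0\qquad(\tau\in T).
\]
By \eqref{OFopt}, $(\nabla\phi(x)+Bd)^\top(u-d)\ge0$. Moreover, $\nabla\phi(x)^\top(\bar x-x)\le\nabla f(x)^\top(\bar x-x)+m\mu\le C$, because $F(x)^{-1}\bullet F(\bar x)>0$. Therefore
\begin{equation}\label{Gamma}
\Gamma_r\le\nabla\phi(x)^\top u+d^\top Bu-\frac{1-\alpha}2d^\top Bd\le\nabla\phi(x)^\top u+\frac{u^\top Bu}{2(1-\alpha)}\le C\theta(x).
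\end{equation}
So the update never divides by zero, and $\rho_r\le\max\{\rho_0,1+C\}$. Each change exceeds $1$, so $\rho_r$ is eventually constant.

Put $\Theta_r=(d^r)^\top B_rd^r+\nu\pi(x^r,V_r)$. Linearizing as in Lemma~\ref{descent} and using \eqref{rule}, we see that a step of size $s$ changes $\Psi+\rho_{r+1}\theta$ by at most
\begin{equation}\label{exp}
-\tfrac{1+\alpha}2s\Theta_r+\rho_{r+1}s\bar\gamma_r+o(s).
\end{equation}
Hence the line search terminates if $\Theta_r>0$. If $\Theta_r=0$, the direction vanishes and \eqref{armijo} is trivial.

Since $\sum_r\bar\gamma_r<\infty$, \eqref{armijo} shows that $\Psi(x^r,V_r)$ is bounded above. Both $\phi(x^r)$ and $\psi(x^r,V_r)$ are bounded below, so $\sum_rs_r\Theta_r<\infty$. These bounds also show that $x^r$ stays in a compact subset of $D$ and $V_r$ in a compact set of positive definite matrices. Now \eqref{Gamma} and (B) bound $d^r$, and Lemma~\ref{mz}, with a suitable $\kappa$, bounds $\Delta V_r$. Since $\ell(x,\lambda)=\nabla\phi(x)^\top d+d^\top Bd$ is bounded, Lemma~\ref{slater} bounds the multipliers.

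Consequently $\bar s\ge c$, and the remainder in \eqref{exp} is uniform in $r$. For each $\eps>0$, the step sizes at iterations with $\Theta_r\ge\eps$ are bounded away from zero. Hence $\Theta_r\to0$, which gives $d^r\to0$, $V_r-\mu F(x^r)^{-1}\to O$ and $\Delta V_r\to O$. Passing to the limit in \eqref{OFopt}, as in Theorem~\ref{main}, yields the KKT conditions.
\end{proof}

\section{Conclusion}\label{sec:concl}
Boundedness of the penalty parameters is a real restriction in the theorem of Okuno and Fukushima, even for linear data. Under (B), a different penalty update removes it. Algorithm~1 removes it for Hessian-type matrices as well, admits every Monteiro-Zhang scaling, and has a complexity bound with explicit dependence on $\mu$.

We have not determined whether the unmodified Algorithm OF can also fail with the primal-dual matrix \eqref{PD}, or whether the bound $O(N^2)$ on the number of QPs is sharp. Our counts treat a maximization over $T$ as one operation, and we have not tested Algorithm~1 numerically.

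\end{document}
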